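# A short proof of the rank theorem for the Bagging correlation matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**
A sample correlation matrix is singular when there are more variables than observations. Wang, Du and Fan proposed to average it over bootstrap resamples, and derived the positive-definiteness of this Bagging estimator from a formula for its rank. In this paper, we give a short, self-contained proof of the rank theorem under the original assumptions. The proof uses the decomposition of a sum of squares, the fact that zeros of a holomorphic function are isolated, and conditioning. The published formula can fail when some resamples contain only two distinct observations. Our argument gives the exact rank in all cases, and therefore proves the published formula wherever it is true. It also proves the published sufficient condition for positive-definiteness for every sample size $n\ge5$. That condition is insufficient for $n=3,4$.

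**Keywords** Bagging technique · Sample correlation matrix · Rank · Positive-definiteness

## 1 Introduction

Many procedures in multivariate analysis need an invertible estimate of a covariance or correlation matrix. When the sample size $n$ exceeds the dimension $p$, the sample covariance matrix usually serves. Eaton and Perlman (1973) showed that it is then almost surely positive-definite exactly when the sampling distribution gives no mass to any affine hyperplane. When $p\ge n$, it is always singular.

Bongiorno (2020) observed that averaging bootstrap correlation matrices removes the singularity, and counted the resamples required by treating their null spaces as randomly oriented. Wang et al. (2022) studied the same estimator as an instance of Bagging (Breiman, 1996). Their main result, Theorem 2, states that for general continuous data, with probability one,

$$\operatorname{rank}(\mathbf R^{\rm Bag})=\min\Big(\sum_{t=1}^{\tilde T}(q_t-1),\,p\Big),\tag{1}$$

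where $\tilde T$ is the number of distinct resamples and $q_t$ is the number of distinct observations in the $t$-th one. Their argument, the only published proof we know of, develops a notion of linear irreducibility and a general rank criterion. It checks the criterion along rows, within one resample and between two resamples, and asserts the extension to many resamples by analogy. Both the criterion and formula (1) admit counterexamples (Sect. 4), so a simpler proof must also correct the statement.

Our proof draws on three earlier ideas. From Wang et al. (2022) we keep the device of varying one observation, so that a standardized entry becomes a linear function divided by the square root of a quadratic. Testing one column against a vector orthogonal to the others is standard in random matrix theory (see, e.g., Rudelson and Vershynin, 2008). In interpolation theory, Dell'Accio et al. (2023) deduced almost sure nonsingularity from the linear independence of analytic functions, and Sommariva and Vianello (2024) separated multiquadrics by their complex singularities. The new observation is that distinct resamples produce distinct complex singularities, so that all resamples can be treated at once.

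The contributions are as follows: (a) we prove the rank theorem from two short lemmas, using no result of the papers above; (b) we determine exactly when (1) holds; (c) we recover the conclusions on positive-definiteness. The consistency results of Wang et al. (2022) are independent of the rank theorem and are not revisited.

Section 2 fixes the notation, Sect. 3 states the results, Sect. 4 gives the counterexamples and Sect. 5 concludes. The whole proof of the rank theorem is in Appendix A.

## 2 Bagging estimator

Let $\mathbf X=(X_{ij})_{n\times p}$, $n\ge2$, have i.i.d. rows. As in Wang et al. (2022), their distribution is assumed to be irreducible. No density or moment is required.

**Definition 1** (Irreducible) A random variable is *continuous* if it lies in any given countable set with probability zero. A random vector is *irreducible* if each component is continuous conditionally on the others.

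Since the rows are independent, the conditional law of column $j$ given the other columns is the product of the $n$ conditional laws within rows. Hence:

> (C) Given the other columns, the entries of any column of $\mathbf X$ are independent and continuous.

This is the only property of the data that we use. It implies that the entries of each column are almost surely distinct.

**Definition 2** (Bagging Estimator) Independently of $\mathbf X$, draw $T$ independent resamples, each of $n$ row indices chosen uniformly with replacement. Let $\mathbf Y^{(t)}$ be the $t$-th resampled data matrix, with each column centered by its mean and divided by its sample standard deviation. Then

$$\mathbf R^{\rm Bag}=\frac1{(n-1)T}\sum_{t=1}^T\mathbf Y^{(t)\prime}\mathbf Y^{(t)}.$$

A resample that repeats a single observation cannot be standardized. We set $\mathbf Y^{(t)}=\mathbf 0$ in that case, in agreement with its contribution $q_t-1=0$ to (1). Discarding it would only rescale the estimator.

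Identify a resample with its counts $(w_{t1},\dots,w_{tn})$, which sum to $n$, and label the distinct resamples $t=1,\dots,\tilde T$. Thus $q_t$ is the number of positive counts. For $x\in\mathbb R^n$, put

$$\mu_t(x)=\frac1n\sum_{i}w_{ti}x_i,\qquad \sigma_t^2(x)=\frac1{n-1}\sum_i w_{ti}\big(x_i-\mu_t(x)\big)^2.$$

The rank of $\mathbf R^{\rm Bag}$ is the dimension of the span of all rows of all the $\mathbf Y^{(t)}$. Repeated rows may be dropped. So may one more row from each resample, because the rows of $\mathbf Y^{(t)}$ sum to zero. Accordingly, let $I_t$ consist of all but one of the $q_t$ indices in resample $t$. Let $\mathbf G$ be the matrix obtained by replacing each column $x$ of $\mathbf X$ with the vector

$$\left(\frac{x_i-\mu_t(x)}{\sigma_t(x)}\right)_{t\le\tilde T,\ i\in I_t}.\tag{2}$$

This is the matrix $\mathbf G$ of Wang et al. (2022), and $\operatorname{rank}(\mathbf G)=\operatorname{rank}(\mathbf R^{\rm Bag})$.

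## 3 Theoretical properties

### 3.1 Rank

If a resample consists of $k$ copies of $x_i$ and $n-k$ copies of $x_l$, then

$$\frac{x_i-\mu_t(x)}{\sigma_t(x)}=\sqrt{\frac{(n-1)(n-k)}{nk}}\ \operatorname{sign}(x_i-x_l),\tag{3}$$

which takes only two values. We therefore split the rows as

$$\mathbf G=\begin{pmatrix}\mathbf H\\ \mathbf B\end{pmatrix}.$$

Here $\mathbf B$ holds the rows from resamples with $q_t=2$, and $\mathbf H$ holds the remaining $N=\sum_{t:\,q_t\ge3}(q_t-1)$ rows. Either block may be empty. Write $h(x)\in\mathbb R^N$ for the part of (2) that belongs to $\mathbf H$.

The first lemma concerns a function of one variable.

**Lemma 1** *Let $(m_t,d_t)$ be finitely many distinct points of $\mathbb R\times(0,\infty)$, and let $L_t$ be real polynomials of degree at most one, not all zero. Then*

$$f(s)=\sum_t\frac{L_t(s)}{\sqrt{(s-m_t)^2+d_t^2}},\qquad s\in\mathbb R,$$

*takes each value at most countably often.*

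As a function of a suitable single observation, a linear combination of the entries of $h(x)$ has this form, up to an additive constant. This gives the second lemma.

**Lemma 2** *If $x_1,\dots,x_n$ are independent continuous random variables, then $a'h(x)$ is continuous for every nonzero $a\in\mathbb R^N$.*

Applying Lemma 2 to one column, with the others held fixed, gives the rank theorem.

**Theorem 1** *For all $n\ge2$, $p\ge1$ and $T\ge1$,*

$$\Pr\Big(\operatorname{rank}(\mathbf G)=\min\big(N+\operatorname{rank}(\mathbf B),\,p\big)\Big)=1.$$

**Corollary 1** *Outside an event of probability zero, (1) holds if and only if the rows of $\mathbf B$ are linearly independent or $N+\operatorname{rank}(\mathbf B)\ge p$. In particular, it holds when no resample has $q_t=2$.*

*Proof* The sum in (1) equals $N$ plus the number of rows of $\mathbf B$. Compare with Theorem 1. □

The exceptions are rare unless $n$ is small. A resample has $q_t\le2$ with probability at most $\binom n2(2/n)^n$, which is below $2\times10^{-18}$ for $n=20$.

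### 3.2 Positive-definiteness

The estimator is always positive-semidefinite. By Theorem 1, it is almost surely positive-definite on the event $N\ge p$. Wang et al. (2022) drew two conclusions from (1): full rank is reached as $T\to\infty$ if $p<\binom{2n-1}{n}-n$, and $T=p$ resamples usually suffice. We recover them as follows.

**Corollary 2** *If $n\ge5$ and $p\le\binom{2n-1}{n}-n$, then with probability one $\mathbf R^{\rm Bag}$ is positive-definite for all sufficiently large $T$.*

*Proof* Among the $\binom{2n-1}{n}$ possible resamples, $c_q=\binom nq\binom{n-1}{q-1}$ have exactly $q$ distinct observations. Here $c_1=n$ and $c_3/c_2=(n-2)^2/6\ge1$. Almost surely every resample eventually occurs, and from then on

$$N=\sum_{q\ge3}(q-1)c_q\ \ge\ c_3+\sum_{q\ge3}c_q\ \ge\ \sum_{q\ge2}c_q=\binom{2n-1}{n}-n\ \ge\ p.\qquad\square$$

**Corollary 3** *If $T\ge r=\lceil p/2\rceil$, then*

$$\Pr(\mathbf R^{\rm Bag}\text{ is singular})\le r\binom n2\Big(\frac2n\Big)^n+\binom r2\frac{n!}{n^n}.$$

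*Proof* If the first $r$ resamples are distinct and all have $q_t\ge3$, then $N\ge2r\ge p$. Each vector of counts has probability at most $n!/n^n$, so a union bound gives the result. □

## 4 Counterexamples

The first two cases show that our departures from the published statements are unavoidable. The third explains why the published proof cannot simply be abridged.

### 4.1 Case 1: the rank formula

Let $n\ge3$, $p\ge2$ and $T\ge2$. With positive probability, the distinct resamples are exactly those with counts $(1,n-1,0,\dots,0)$ and $(n-1,1,0,\dots,0)$. By (3), the two rows of $\mathbf G$ are proportional. The rank is then 1, whereas (1) gives 2.

### 4.2 Case 2: small samples

For $n=3$, the condition $p<\binom{2n-1}{n}-n$ allows $p=6$. However, $N\le2$, and (3) gives $\operatorname{rank}(\mathbf B)\le\binom32=3$. The rank never exceeds 5.

For $n=4$, the condition allows $p=30$, while $N\le2c_3+3c_4=27$. Take independent standard normal entries. With positive probability, all columns of $\mathbf X$ are increasing. Then $\operatorname{rank}(\mathbf B)\le1$ by (3), and the rank is at most 28 for every $T$.

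### 4.3 Case 3: the general rank criterion

Theorem 1 of Wang et al. (2022), together with their Lemma 1, asserts that a matrix with continuous entries has full rank almost surely under the following hypothesis: every fixed nontrivial linear combination of the entries of one row, or of one column, is almost surely nonzero. Let $U_1,U_2,V_1,V_2$ be independent standard normal variables. The matrix $(U_iV_j)_{2\times2}$ satisfies this hypothesis and has rank one.

## 5 Summary

We have determined the rank of the Bagging estimator under the original assumptions on the data. The proof also explains why standardization raises the rank. As a function of one observation, the variance of a resample with $q_t\ge3$ that contains it has a pair of nonreal zeros, which almost surely no other resample shares. Dividing by the standard deviation therefore creates a singularity that no other resample can cancel. When $q_t=2$, the zeros merge on the real line and only a sign remains, which accounts for every exception to (1).

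## Appendix A: proofs of Lemmas & Theorem

**Proof of Lemma 1** Discard the terms with $L_t\equiv0$, and number the rest so that $d_1$ is smallest. On the strip $|\operatorname{Im}z|<d_1$, every $(z-m_t)^2+d_t^2$ has positive real part. The principal square root therefore extends $f$ holomorphically to the strip.

Let $z\to m_1+\mathrm id_1$ within the strip. The first denominator tends to zero, while its numerator does not, since $L_1$ has no nonreal zero. Every other term stays bounded, since the zeros $m_t\pm\mathrm id_t$ of its radicand differ from $m_1+\mathrm id_1$. Hence $|f(z)|\to\infty$, and $f$ is not constant. For each $c$, the zeros of $f-c$ are thus isolated, and so are at most countable. □

**Proof of Lemma 2** We have

$$a'h(x)=\sum_{t:\,q_t\ge3}\frac{\ell_t(x)}{\sigma_t(x)},\qquad \ell_t(x)=\sum_{i\in I_t}a_{ti}\big(x_i-\mu_t(x)\big).$$

For fixed $t$, the deviations $x_i-\mu_t(x)$, $i\in I_t$, take arbitrary values as $x$ ranges over $\mathbb R^n$, since the omitted coordinate can be chosen to make $\mu_t(x)=0$. As $a\ne0$, some linear form $\ell_t$ is therefore nonzero. Relabel the observations so that it involves $x_1$.

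Condition on $x_2,\dots,x_n$, which are almost surely distinct. The resamples without $x_1$ now contribute a constant. Consider a resample with $k_t\ge1$ copies of $x_1$. Let $m_t$ and $v_t$ be the mean and variance of $x_2,\dots,x_n$ under the probability weights $\pi_t=(w_{t2},\dots,w_{tn})/(n-k_t)$. Then $v_t>0$, because $q_t\ge3$. Splitting the sum of squares between the copies of $x_1$ and the rest gives

$$(n-1)\sigma_t^2(x)=\frac{k_t(n-k_t)}{n}\Big[(x_1-m_t)^2+d_t^2\Big],\qquad d_t=\sqrt{nv_t/k_t}>0.$$

For two such resamples $t\ne u$, we have $(m_t,d_t)\ne(m_u,d_u)$ almost surely:

- If $\pi_t\ne\pi_u$, then $m_t-m_u$ is a nonzero linear form in independent continuous variables, so it is almost surely nonzero.
- If $\pi_t=\pi_u$, then $v_t=v_u$, while $k_t\ne k_u$ because the resamples differ. So $d_t\ne d_u$.

Thus, for almost every $(x_2,\dots,x_n)$, Lemma 1 shows that an equation $a'h(x)=c$ has at most countably many solutions $x_1$. Since $x_1$ is continuous and independent of the other variables, $\Pr(a'h(x)=c)=0$. □

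**Proof of Theorem 1** Fix the resamples, which are independent of $\mathbf X$. Write $H_j$ and $B_j$ for the $j$-th columns of $\mathbf H$ and $\mathbf B$. Call $(a,b)$ a *relation* for a set of columns if $a\neq0$ and $a'H_j+b'B_j=0$ for every $j$ in that set.

Clearly $\operatorname{rank}(\mathbf G)\le\min(N+\operatorname{rank}(\mathbf B),p)$. Suppose the inequality is strict. Then the rows of $\mathbf H$ are dependent modulo the row space of $\mathbf B$, which means that the $p$ columns have a relation. Also, some column $j$ of $\mathbf G$ is a linear combination of the others. Let $E_j$ be the event that both statements hold for a given $j$. It suffices to show that $\Pr(E_j)=0$.

Condition on all columns of $\mathbf X$ except the $j$-th. This fixes all columns of $\mathbf G$ except the $j$-th. If these have no relation, $E_j$ is impossible. Otherwise, fix a relation $(a,b)$ for them. On $E_j$, column $j$ lies in their span, so

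$$a'H_j=-b'B_j.$$

By (3), the right side lies in a fixed finite set. By (C) and Lemma 2, the left side is conditionally continuous. Hence $E_j$ has conditional probability zero, and so $\Pr(E_j)=0$. □
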